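# THE COMPLEXITY OF INCREMENTAL METHODS FOR STRONGLY CONVEX SUMS WITH INEXACTLY KNOWN SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a strongly convex average of $m$ smooth convex data blocks. The problem has condition number $\kappa$ after a scaling of the variables, but this scaling is known only to within a factor $\chi$. Given $\kappa$ and $\chi$, a hybrid incremental method with constant stepsizes reaches expected relative accuracy $\epsilon$ with $O\big((m+\sqrt{\chi\kappa\min\{m,\kappa\}})\log(1/\epsilon)\big)$ block gradients. Conversely, for $\chi$ between an absolute constant and $\kappa$, small $\epsilon$, and dimension polynomial in $\kappa/\epsilon$, every randomized method needs $\Omega\big(m+\sqrt{\chi\kappa\min\{m,\kappa\}}\log(1/\epsilon)\big)$ block evaluations. This holds even if the scaling is diagonal and an evaluation returns all derivatives. For a completely unknown diagonal scaling, the Hessian diagonal gives $\chi=\kappa$. The high-dimensional complexity at a fixed small accuracy is then of order $\kappa\sqrt m$ for $m\le\kappa$, of order $\kappa^{3/2}$ for $\kappa\le m\le\kappa^{3/2}$, and of order $m$ beyond.

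**Key words.** incremental gradient methods, diagonal scaling, variance reduction, oracle complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x)=\frac1m\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in\Re^n, \tag{1}$$

where the functions $f_i$, called *data blocks* as in [Ber97], are twice continuously differentiable. A prime denotes transposition, $\|x\|$ is the Euclidean norm, $\|x\|_A^2=x'Ax$, and $\preceq$ is the semidefinite order. We assume that for some positive definite matrix $D$ and some $\kappa\ge1$,

$$0\preceq\nabla^2f_i(x)\preceq D,\qquad \nabla^2 f(x)\succeq D/\kappa\qquad\forall\ i,\ x. \tag{2}$$

The matrix $D$ is not available. We have instead the number $\kappa$, a number $\chi\geq1$, and a matrix $P$ such that

$$P\preceq D\preceq\chi P. \tag{3}$$

Let $x^*$ be the minimizer and $f^*=f(x^*)$. Given a starting point $x^0$, we call $x$ an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon\,(f(x^0)-f^*)$.

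Bertsekas [Ber97] sought a method with three properties: the speed that comes from updating after each block, a linear rate with a constant stepsize, and effective use of diagonal scaling. When the scaling is known ($\chi=1$), the matter is now well understood. Variance-reduced methods [LSB12], [JoZ13] use $O((m+\kappa)\log(1/\epsilon))$ block gradients. Their accelerated versions [All17] use $O((m+\sqrt{m\kappa})\log(1/\epsilon))$, which is essentially optimal [WoS16]; see also [ArS17] for second-order methods.

A good scaling, however, has to be found from the data. The choice discussed in [Ber97] is based on the diagonal of the Hessian. If $D$ is diagonal, taking diagonal parts in (2) shows that

$$P=\operatorname{diag}\nabla^2f(x^0)\quad\text{satisfies (3) with}\quad\chi=\kappa. \tag{4}$$

In the variables scaled by $P$ the condition number can be $\kappa^2$. Jambulapati et al. [JLM23] proved this quadratic bound, and its tightness, for linear systems. An alternative is to adjust the scaling as the method runs. Multidimensional backtracking [KPSH23] matches the best diagonally scaled steepest descent to within a factor $\sqrt{2n}$. Other approaches are given in [GCYU24], [TPKO26] for a single function and in [ZGYU26] for finite sums. The best dimension-free bound known to us under (2)–(3) comes from treating the problem as one with condition number $\chi\kappa$:

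$$O\big((m+\sqrt{m\chi\kappa})\log(1/\epsilon)\big). \tag{5}$$

The following example suggests that (5) is wasteful for large data sets.

*Example* 1. Let $n=2$ and $D=I$, and let each block be a sum of a function of $x_1$ and a function of $x_2$. Suppose that $\nabla^2f(x^0)=\operatorname{diag}(1/\kappa,1)$, and scale the variables using (4). In the first coordinate the blocks now have curvature at most $\kappa$, and $f$ has curvature at least $1$. In the second, the corresponding bounds are $1$ and $1/\kappa$. The overall ratio is $\kappa^2$. But the harm done by sampling depends on the ratio of the two bounds *within each coordinate*, and this is still $\kappa$.

We show that the correct replacement for $\sqrt{m\chi\kappa}$ in (5) is

$$\sqrt{\chi\,\kappa\,\min\{m,\kappa\}}. \tag{6}$$

Section 2 gives a method that attains (6), for arbitrary positive definite $D$ and $P$ satisfying (2)–(3). It needs a bounded number of passes through the data to halve the error as soon as $m\ge\kappa\sqrt\chi$, whereas (5) requires $m\ge\kappa\chi$.

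Section 3 shows that in high dimension, for $\chi$ between an absolute constant and $\kappa$, no method can improve on (6). The method may adapt its scaling in any way, use unlimited storage, and evaluate derivatives of every order. For small $\epsilon$, the two bounds agree to within an absolute constant when $m\le\kappa\sqrt\chi$. For fixed small $\epsilon$, they agree for all $m$.

For an unknown diagonal scaling and a fixed small accuracy, the orders of magnitude are as follows.

| | $m\le\kappa$ | $\kappa\le m\le\kappa^{3/2}$ | $\kappa^{3/2}\le m\le\kappa^2$ |
|---|---|---|---|
| scaling known | $\sqrt{m\kappa}$ | $m$ | $m$ |
| scaling unknown, bound (5) | $\kappa\sqrt m$ | $\kappa\sqrt m$ | $\kappa\sqrt m$ |
| scaling unknown, true complexity | $\kappa\sqrt m$ | $\kappa^{3/2}$ | $m$ |

Thus incremental methods differ in kind from batch methods. For $m=1$, the choice (4) together with momentum recovers the rate $\kappa$ of optimally scaled steepest descent. For $1\ll m\ll\kappa^{3/2}$, *even the unaccelerated rate $m+\kappa$ is out of reach of every method that has to find its own scaling.*

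## 2. The scaled hybrid method

The method uses the data at three levels: single blocks, groups of blocks, and full passes. Its inner iteration is of the accelerated variance-reduced type of [All17], [ZSC18]. Its reference gradient is updated by the recursive estimator of [NLST17]; nested estimators were used for nonconvex problems in [ZXG18]. The new point is that a group size of order $\kappa$ suffices, *whatever the value of $\chi$*. To prove this we measure the iterates with $P$ and the estimation errors with the unknown matrix $D$.

Let $\beta=\min\{m,\kappa\}$ and

$$p=\big\lceil2\sqrt{\chi\kappa/\beta}\,\big\rceil,\qquad\tau=\frac1p,\qquad\alpha=\frac1{8\chi},\qquad M=\lceil2\beta\rceil,\qquad b=\lceil144\kappa\rceil.$$

A *round* starts from a point $x^0$, with $z^0=x^0$ and $g^0=\nabla f(x^0)$. For $k=0,\dots,8p-1$ it performs the following steps. All random choices are uniform and independent.

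(i) Set $z_0=z^k$, and write $\psi_j=(1-\tau)x^k+\tau z_j$. For $j=0,\dots,M-1$, draw a block index $i$ and set

$$v_j=g^k+\nabla f_i(\psi_j)-\nabla f_i(x^k),\qquad z_{j+1}=z_j-\frac\alpha\tau P^{-1}v_j. \tag{7}$$

(ii) Set $z^{k+1}=z_M$, and draw $x^{k+1}$ from $\psi_1,\dots,\psi_M$.

(iii) If $m\le b$, set $g^{k+1}=\nabla f(x^{k+1})$. Otherwise draw indices $i_1,\dots,i_b$ and set

$$g^{k+1}=g^k+\frac1b\sum_{l=1}^b\big(\nabla f_{i_l}(x^{k+1})-\nabla f_{i_l}(x^k)\big). \tag{8}$$

The round returns a point drawn from $x^0,\dots,x^{8p-1}$, and the next round starts there.

**PROPOSITION 2.1.** *Let (2) and (3) hold. A round uses $O\big(m+\sqrt{\chi\kappa\min\{m,\kappa\}}\big)$ block gradients, and the point $\hat x$ returned after $\ell$ rounds satisfies*

$$E\{f(\hat x)-f^*\}\le2^{-\ell}\big(f(x^0)-f^*\big).$$

*Proof.* Steps (i)–(iii) use $O(\beta)$ gradients, so a round uses $O(m+p\beta)$, as claimed. It remains to treat $\ell=1$. Define

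$$B(x,y)=f(x)-f(y)-\nabla f(y)'(x-y),\qquad W(x,y)=\frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla f_i(y)\|^2_{D^{-1}}.$$

A convex function with Hessian at most $D$ exceeds its linearization at $y$, at the point $x$, by at least half the squared $D^{-1}$-norm of the difference of its gradients [Nes04, Thm. 2.1.5]. Hence

$$W(x,y)\le2B(x,y). \tag{9}$$

Let $e^k=g^k-\nabla f(x^k)$, and put

$$\phi_k(x)=f(x)-f^*+(e^k)'(x-x^*),\qquad V(z)=\frac{\tau^2}{2\alpha}\|z-x^*\|_P^2.$$

Consider one step of (7), conditioned on the past. The mean of $v_j$ is $\bar v=\nabla\phi_k(\psi_j)$. Since $P^{-1}\preceq\chi D^{-1}$, we obtain from (9)

$$E\|v_j\|_{P^{-1}}^2-\|\bar v\|_{P^{-1}}^2\le\chi W(x^k,\psi_j)\le2\chi B(x^k,\psi_j). \tag{10}$$

We have $\psi_{j+1}=\psi_j-\alpha P^{-1}v_j$ and $\nabla^2f\preceq\chi P$, so $2B(\psi_{j+1},\psi_j)\le\chi\alpha^2\|v_j\|^2_{P^{-1}}$. Therefore

$$\phi_k(\psi_{j+1})+B(\psi_{j+1},\psi_j)\le\phi_k(\psi_j)-\alpha\bar v'P^{-1}v_j+\frac\alpha2\|v_j\|_{P^{-1}}^2,$$

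while

$$V(z_{j+1})=V(z_j)-\tau v_j'(z_j-x^*)+\frac\alpha2\|v_j\|^2_{P^{-1}}.$$

Moreover, $\tau(z_j-x^*)=\psi_j-(1-\tau)x^k-\tau x^*$ and $\phi_k(x^*)=0$, so

$$\phi_k(\psi_j)-\tau\bar v'(z_j-x^*)=(1-\tau)\big(\phi_k(x^k)-B(x^k,\psi_j)\big)-\tau B(x^*,\psi_j).$$

Combining these three relations with (10), and using $\tau\le1/2$ and $2\chi\alpha=1/4$, we get

$$E\Big\{\phi_k(\psi_{j+1})+V(z_{j+1})+B(\psi_{j+1},\psi_j)+\tfrac14B(x^k,\psi_j)\Big\}\le(1-\tau)\phi_k(x^k)+V(z_j).$$

By (9) and the triangle inequality, $W(x^k,\psi_{j+1})\le4B(x^k,\psi_j)+4B(\psi_{j+1},\psi_j)$. Averaging over $j$ and taking total expectations thus gives

$$E\Big\{\phi_k(x^{k+1})+\frac{V(z^{k+1})}M+\frac{W(x^k,x^{k+1})}{16}\Big\}\le E\Big\{(1-\tau)\phi_k(x^k)+\frac{V(z^k)}M\Big\}. \tag{11}$$

Given everything up to step (ii), the increment $e^{k+1}-e^k$ has mean zero and second moment at most $W(x^k,x^{k+1})/b$ in the $D^{-1}$-norm. With $\delta_k=E\|e^k\|^2_{D^{-1}}$, it follows that

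$$E\phi_{k+1}(x^{k+1})=E\phi_k(x^{k+1}),\qquad0\le\delta_{k+1}-\delta_k\le EW(x^k,x^{k+1})/b. \tag{12}$$

Let $\Delta=f(x^0)-f^*$. By (2) and (3), $\|x^0-x^*\|_P^2\le2\kappa\Delta$, so $V(z^0)/M\le8\chi\kappa\Delta/(p^2M)\le\Delta$. We add (11) over $k$, using (12) and $e^0=0$:

$$E\phi_{8p}(x^{8p})+\frac b{16}\delta_{8p}+\tau\sum_{k=0}^{8p-1}E\phi_k(x^k)\le2\Delta. \tag{13}$$

Finally, $f(x)-f^*\ge\|x-x^*\|_D^2/(2\kappa)$ implies

$$\phi_k(x)\ge\tfrac12\big(f(x)-f^*\big)-\kappa\|e^k\|^2_{D^{-1}}.$$

We substitute this in (13). Since $\delta_k\le\delta_{8p}$, the negative terms total at most $9\kappa\delta_{8p}\le b\delta_{8p}/16$. Hence $\frac1{2p}\sum_{k<8p}E\{f(x^k)-f^*\}\le2\Delta$, which is the assertion for $\ell=1$. □

## 3. The lower bound

A *query* is a pair $(i,x)$. Its answer is the germ of $f_i$ at $x$, which includes the value and all derivatives. A method knows $m,n,\kappa,\chi,\epsilon,P$, and $x^0$. It chooses its queries and its output as arbitrary measurable functions of the earlier answers and a random seed.

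**PROPOSITION 3.1.** *There are absolute constants $c_0,\chi_0>0$ with the following property. Let $m\ge1$, $\chi_0\le\chi\le\kappa$, and $0<\epsilon\le10^{-6}$. For every method that makes at most*

$$c_0\Big(m+\sqrt{\chi\kappa\min\{m,\kappa\}}\,\log(1/\epsilon)\Big)$$

*queries, there is a problem on which, with probability at least $1/2$, the output is not an $\epsilon$-solution. The problem has infinitely differentiable blocks and satisfies (2)–(3) with $D$ diagonal and $P=I$. Its starting point is $x^0=0$, and its dimension is bounded by a polynomial in $\kappa/\epsilon$.*

We use a chain with a geometrically decaying solution, as in [Nes04], and we conceal its later parts by random embedding and flat regions, as in [WoS16], [CDHS20]. The difficulty is to make each stage of the chain cost about $\sqrt{\kappa\min\{m,\kappa\}}$ queries while keeping every block convex and the average strongly convex relative to a diagonal matrix.

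Each stage will mix coordinates of low curvature, called the key, with many small cells of coordinates of high curvature. A query discloses at most one cell. The next stage stays invisible until a fixed fraction of the cells is known.

Below, $c$ and $C$ denote positive absolute constants. Hessian bounds for a function with Lipschitz gradient are meant almost everywhere. On an open convex set, they are equivalent to convexity or concavity after subtraction of the corresponding quadratic.

**The coordinates.** Fix integers $r\ge1$, $N\ge64$, $S\ge1$, and $s\ge1$, and put $K=rN$ and $T=2S$. We split $n=2KsT$ coordinates into $T$ fixed *stages* of size $2Ks$. The hidden data are a sign $\xi_j$ for each coordinate and a partition of each stage into a *key* of size $Ks$ and $K$ *cells* of size $s$. The cells of a stage are labeled $k=(i,l)$, with $1\le i\le r$ and $1\le l\le N$. Those with first index $i$ form *row* $i$. Define the linear functions

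$$Y_t(x)=\frac1{\sqrt{Ks}}\sum_{j\in\text{key of stage }t}\xi_jx_j,\qquad y_{tk}(x)=\sqrt{\frac Ks}\sum_{j\in\text{cell }k\text{ of stage }t}\xi_jx_j,$$

$$\bar y_t=\frac1K\sum_ky_{tk},\qquad X_t=Y_t+\bar y_t,\qquad Z_t=Y_t-2\bar y_t.$$

Note that $X_t$ depends on the signs but not on the partition. If $x_\perp$ is the projection of $x$ on the common null space of these functions, then

$$\|x\|^2=\|x_\perp\|^2+\sum_t\Big(Y_t^2+\frac1K\sum_ky_{tk}^2\Big). \tag{14}$$

The vector $u=\xi/\sqrt{Ks}$ has all $Y_t$ and $y_{tk}$ equal to $1$, and $\|u\|^2=2T$.

**The cost of one stage.** Let $\lambda=2^{-14}N^{-2}$. We use the following scalar functions.

- The Huber function $h_a(v)$ equals $v^2/2$ for $|v|\le a$ and $a|v|-a^2/2$ otherwise. We write $h=h_1$.
- The function $\vartheta(v)=h\big(\max\{|v|-1/8,0\}\big)$ is convex and vanishes for $|v|\le1/8$.
- The function $\sigma$ is odd and vanishes on $[0,\frac1{8N}]$. Its derivative rises linearly to $1$ on $[\frac1{8N},\frac1{4N}]$ and then stays at $1$. Thus $|\sigma(v)-v|\le\frac1{4N}$ and $|\sigma''|\le8N$.
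- The function $H$ vanishes on $(-\infty,\lambda]$. Its derivative rises linearly to $1$ on $[\lambda,2\lambda]$ and then stays at $1$.

We drop the stage index and put $y_{i0}=0$ and $d_{il}=y_{il}-y_{i,l-1}$. For a parameter $\Lambda\ge1$ and an auxiliary scalar $w$, let

$$E_{il}=Nh_\Lambda(d_{il})+\frac1{64N^2}\sum_{j=l}^N\vartheta(y_{ij}-w),$$

$$\Gamma_i(w,Y,y)=\frac{(Y-w)^2}2+\frac1K\sum_kh(y_k-w)+\frac{|w|}{64}+\frac1{64}h\Big(\sum_{l=1}^N\sigma(d_{il})-w\Big)+\sum_{l=1}^NH(E_{il}), \tag{15}$$

$$\Phi_i(Y,y)=\min_w\Gamma_i(w,Y,y).$$

As a function of $w$, each of the last three terms of (15) is convex and has Lipschitz constant $1/64$. In the next lemma, dotted letters denote the direction in which a Hessian is evaluated.

**LEMMA 3.1.** (a) *Each $\Phi_i$ is convex, with Hessian at most $\dot Y^2+CN\sum_k\dot y_k^2$. It is Lipschitz, with a constant polynomial in $K$ and $\Lambda$.*

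(b) *On the set where all $|d_{il}|<\Lambda$, the Hessian of $\frac1r\sum_i\Phi_i$ is at least $\frac cK\sum_k\dot y_k^2$.*

*Proof.* Call $(i,l)$ *active* if $E_{il}>2\lambda$. The definitions give

$$(i,l)\text{ inactive}\quad\Longrightarrow\quad|d_{il}|\le\tfrac1{8N}\ \text{ and }\ |y_{ij}-w|\le\tfrac14\ \text{ for all }j\ge l. \tag{16}$$

For lower bounds on curvature we may omit the convex term $|w|/64$.

(a) All terms of (15) are jointly convex, except possibly the fourth. The Hessian of that term is

$$\frac{h''}{64}\,(a_i-\dot w)^2+\frac{h'}{64}\sum_l\sigma''(d_{il})\dot d_{il}^2,\qquad\text{where}\quad a_i=\sum_l\sigma'(d_{il})\dot d_{il}. \tag{17}$$

The $l$th contribution to the second part is at most $\frac N8\dot d_{il}^2$ in absolute value. It vanishes unless $\frac1{8N}<|d_{il}|<\frac1{4N}$. In that case $(i,l)$ is active, and $H(E_{il})$ contributes at least $N\dot d_{il}^2$. Hence $\Gamma_i$ is convex, and so is $\Phi_i$.

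For the upper bound, keep $w$ fixed. The second derivative of $E_{il}$ is at most $U_l=N\dot d_{il}^2+N^{-2}\sum_j\dot y_{ij}^2$. Since $E_{il}\ge0$, its squared first derivative is at most $2E_{il}U_l$. The second derivative of $H(E_{il})$ is therefore at most $5U_l$. Together with (17), this gives the stated bound for $\Gamma_i(w,\cdot,\cdot)$. The bound passes to $\Phi_i$ because a minimum of concave functions is concave.

Finally, $|Y-w|\le2$ at the minimizing $w$, and the $y$-derivatives of $\Gamma_i$ are bounded by $CN\Lambda$. This proves the Lipschitz property.

(b) Each $\Gamma_i$ is $1$-strongly convex in $w$, and $\Gamma_i-\Gamma_{j}$ has Lipschitz constant $1/16$ in $w$. The minimizing values $w_i$ thus differ by at most $1/16$. Partial minimization preserves convexity, so it suffices to prove the bound for $\frac1r\sum_i\Gamma_i(w_i,Y,y)$ on the convex set where all $|w_i-w_j|<1/2$ and all $|d_{il}|<\Lambda$.

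The *tail* of row $i$ consists of its first inactive cell, if there is one, and all later cells. By (16), the value of a tail cell is within $3/4$ of every $w_j$. If row $i$ has a tail, then also $|\sum_l\sigma(d_{il})-w_i|\le1/2$, so $h''=1$ in (17).

Put $A_i=N\sum_{l\text{ active}}\dot d_{il}^2$. Let $\theta_i=1$ if row $i$ has a tail, and $\theta_i=0$ otherwise. The Hessian is then at least

$$\mathcal E=\frac1r\sum_i\Big[(\dot Y-\dot w_i)^2+\frac1K\sum_{k\text{ in any tail}}(\dot y_k-\dot w_i)^2+\frac{A_i}2+\frac{\theta_i}{64}(a_i-\dot w_i)^2\Big].$$

By the Cauchy–Schwarz inequality, a cell $k$ of row $i$ outside the tail has $\dot y_k^2\le A_i$. Likewise $a_i^2\le A_i$, since $\sigma'(d_{il})=0$ for inactive cells. It follows that $\frac1r\sum_i\theta_i\dot w_i^2\le C\mathcal E$. For a tail cell $k$ of row $i$ and any $j$,

$$\dot y_k^2\le4\big[(\dot y_k-\dot w_j)^2+(\dot w_j-\dot Y)^2+(\dot Y-\dot w_i)^2+\dot w_i^2\big].$$

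We average over $j$ and add the bounds for all cells with weight $1/K$. Since each row has $K/r$ cells, we obtain $\frac1K\sum_k\dot y_k^2\le C\mathcal E$. □

**The coupling of the stages.** Fix $0<\mu\le1/100$ and $J\ge1$. Let $L$ be the matrix of the form $\sum_{l=1}^N(y_l-y_{l-1})^2$, with $y_0=0$, and let $\pi$ solve $(N^2L+\mu I)\pi=(1,\dots,1)'$. The inverse of this matrix has nonnegative entries, which do not increase with $\mu$. For $\mu=0$ the largest entry of the solution is $(N+1)/(2N)$. Hence $0\le\pi_l\le1$.

Put $\gamma=1+\frac1N\sum_l\pi_l\in[1,2]$, and choose a root $q\in(0,1)$ of

$$(1+1/\mu)(1-q)^2=\gamma(1+2q)(2+q). \tag{18}$$

A root exists by the intermediate value theorem. The right side lies in $[2,18]$, so

$$\sqrt\mu\le1-q\le\sqrt{18\mu}<1/2. \tag{19}$$

With $\omega_0=(1+1/\mu)(1-q)$ and $\omega_1=\gamma(1+2q)$, equation (18) reads

$$\omega_0-2\omega_1=q(\omega_0+\omega_1). \tag{20}$$

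Let $X_{T+1}$ denote the positive constant $Jq^T(\omega_0+\omega_1)$, and let $\mathcal C$ be the polyhedron

$$X_t\ge1,\qquad0\le y_{tk}\le X_t\quad\forall\,k,\qquad X_{t+1}\ge Z_t,\qquad t=1,\dots,T. \tag{21}$$

Define

$$\Psi(x)=\min_{z\in\mathcal C}\Big\{\tfrac12\|x-z\|^2-JX_1(z)\Big\}.$$

This Moreau envelope is convex. Its gradient is $x-z$, where $z$ is the minimizer, and has Lipschitz constant $1$. Since $u\in\mathcal C$ and $\|\nabla X_1\|=\sqrt2$, we have $\|\nabla\Psi(u)\|\le2J$.

Up to a final adjustment, the data blocks are

$$F_i(x)=\tfrac12\|x_\perp\|^2+\sum_{t=1}^T\Phi_i(Y_t,y_t)+\Psi(x+u)+\frac\mu2\|x\|^2,\qquad i=1,\dots,r. \tag{22}$$

We will compare their average $F$ with

$$G(x)=\tfrac12\|x_\perp\|^2+\frac N{2r}\sum_{t,i,l}d_{til}^2+\frac\mu2\|x\|^2+\Psi(x).$$

**LEMMA 3.2.** *Suppose that $Jq^T\ge1$. Let $\bar x$ minimize $G$, and put $\Delta_0=J^2(1-q)/\mu$. Then $G(0)-G(\bar x)\le2\Delta_0+T$. Furthermore, if $|Y_t(x)|\le1/2$ for all $t>S$, then*

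$$G(x)-G(\bar x)\ge\Delta_0\,q^T(1-q^T)/16.$$

*Proof.* Let $Q$ be the Hessian of $G-\Psi$, let $J_t=Jq^{t-1}$, and set

$$v=\sum_{t=1}^T(J_t\nabla X_t-J_{t+1}\nabla Z_t),\qquad\bar x=Q^{-1}v,\qquad\bar z=\bar x+v.$$

We first show that this $\bar x$ is the minimizer. By (14), $Y_t(v)=J_t(1-q)$ and $y_{tk}(v)=J_t(1+2q)$. The matrix $Q$ acts as $\mu$ on key values and as $N^2L+\mu I$ on each row. Therefore

$$Y_t(\bar x)=J_t(1-q)/\mu,\qquad Y_t(\bar z)=J_t\omega_0,\qquad y_{til}(\bar z)=J_t(1+2q)(1+\pi_l),\qquad\bar y_t(\bar z)=J_t\omega_1.$$

By (20), $\bar z$ satisfies all the constraints $X_{t+1}\ge Z_t$ with equality. Also $\omega_0>2\omega_1$, so $X_t(\bar z)>3J_t(1+2q)$, and the other constraints in (21) hold. Now

$$\bar z-\bar x-J\nabla X_1=\sum_{t=1}^TJ_{t+1}\nabla(X_{t+1}-Z_t),$$

with positive multipliers. Thus $\bar z$ attains the minimum in $\Psi(\bar x)$, and $\nabla G(\bar x)=Q\bar x-v=0$.

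Taking $z=u$ gives $G(0)\le T$. On the other hand, $G(\bar x)\ge-JX_1(\bar z)\ge-\frac32J^2\omega_0\ge-2\Delta_0$. This proves the first assertion. For the second, we use strong convexity and $Y_t(\bar x)\ge1$:

$$G(x)-G(\bar x)\ge\frac\mu8\sum_{t=S+1}^{2S}Y_t(\bar x)^2=\frac{\Delta_0\,q^T(1-q^T)}{8(1+q)}.\qquad\square$$

**The information in a query.** A *state* specifies a current stage $t$, the signs of all stages up to $t$, the partitions of all stages before $t$, and an initial segment of the cells in each row of stage $t$. These last cells are called *known*. Let $\eta=N^{-3}$. A point is *balanced* for the state if

$$|y_{tk}-Y_t|\le\eta\ \text{ for all unknown }k,\qquad|Y_{t'}|\le\eta,\ \ |y_{t'k}|\le\eta\ \text{ for all }t'>t\text{ and all }k. \tag{23}$$

**LEMMA 3.3.** *Consider a state with fewer than $\lfloor K/64\rfloor$ known cells. Enlarge it by the first unknown cell of row $i$, if there is one. There is a continuous function, determined by the enlarged state, that agrees with $F_i$ at every point balanced for the original state.*

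*Proof.* Here "known" refers to the enlarged state. We examine the terms of (22). The last term and the contributions of stages before $t$ are already determined.

*Later stages.* For $w$ near $0$, (23) gives $\sigma(d_{il})=0$ and $E_{il}\le2N\eta^2\le\lambda$. Hence

$$\Gamma_i=\frac{(Y-w)^2}2+\frac1{2K}\sum_k(y_k-w)^2+\frac{|w|}{64}+\frac{w^2}{128}.$$

Since $|Y+\bar y|\le2\eta<1/64$, the minimum is at $w=0$. By (14), the stage contributes half the squared norm of its coordinates to the first two terms of (22). This involves no hidden data.

*The current stage.* Modify (15) as follows. For each unknown cell $k$, replace $h(y_k-w)$ by $(y_k-w)^2/2$ and delete all terms $\vartheta(y_k-w)$. For each unknown cell $(i,l)$, delete $\sigma(d_{il})$ and $H(E_{il})$.

The modified function is strongly convex in $w$; let $\hat w$ minimize it. Apart from the squares belonging to the key and the unknown cells, its terms have total Lipschitz constant at most $4/64$ in $w$. Hence $|\hat w-Y|\le1/16+\eta$, and $|y_k-\hat w|<1/8$ for unknown $k$.

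If $(i,l)$ is unknown, then $(i,l-1)$ was unknown in the original state, so $|d_{il}|\le2\eta$. Consequently none of the modifications changes the value of $\Gamma_i$ for $w$ near $\hat w$. By convexity, the two functions have the same minimum.

Let $\mathcal U$ be the set of coordinates of the stage outside the known cells. The squares belonging to the key and the unknown cells, together with the part of $\frac12\|x_\perp\|^2$ supported on $\mathcal U$, add up to

$$\frac12\sum_{j\in\mathcal U}\Big(\xi_jx_j-\frac w{\sqrt{Ks}}\Big)^2.$$

This expression and all the remaining terms are determined by the state.

*The coupling.* In (21), retain the constraints with stage index less than $t$, the constraint $X_t\ge1$, and the constraints $0\le y_{tk}\le X_t$ for known $k$. The resulting relaxation of $\Psi(x+u)$ is determined by the state. It suffices to show that its minimizer $z$ lies in $\mathcal C$.

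The vector $z-x-u$ is a combination of $\nabla X_1$ and the gradients of the retained constraints. It therefore vanishes on later stages and leaves $y_{tk}-Y_t$ unchanged for unknown $k$. On later stages all key and cell values of $z$ lie in $[1-\eta,1+\eta]$, so their constraints hold.

Let $\nu\le1/64$ be the fraction of known cells. At $z$ we have

$$-\eta\le X_t-(2-\nu)Y_t\le\nu X_t+\eta,\qquad X_t\ge1,$$

so $0.48X_t\le Y_t\le0.52X_t$. Hence $0\le y_{tk}\le X_t$ for unknown $k$, and $Z_t=3Y_t-2X_t<0<X_{t+1}$. □

*Proof of Proposition* 3.1. It suffices to establish the two terms of the bound separately.

For the term $m$, take $n=4$, $D=P=I$, and $f_i(x)=\|x\|^2/2$. Subtract $mx_j$ from one block, choosing both the block and $j\in\{1,2,3,4\}$ at random. With at most $m/4$ queries, the block is found with probability at most $1/4$. The output produced when it is not found is an $\epsilon$-solution for at most one $j$. The success probability is thus at most $1/2$.

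We prove the second term in four steps, leaving $r$, $N$, and $\mu$ free until the last.

*Step 1: the data blocks.* Let $S$ be the largest integer with $q^{2S}\ge320\epsilon$. By (19),

$$320\epsilon\le q^T\le\tfrac12,\qquad c\mu^{-1/2}\log(1/\epsilon)\le S\le\mu^{-1/2}\log(1/\epsilon). \tag{24}$$

Let $J$ be a sufficiently large absolute multiple of $T\sqrt K/(\mu\epsilon)$, and set $R=4J/\mu$ and $\Lambda=5R\sqrt K$. Then $Jq^T\ge1$, and all $|d_{til}|<\Lambda$ for $\|x\|\le2R$.

We next make distant queries useless. By Lemma 3.1(a), there is a number $R_1\ge2R$, polynomial in $K,1/\mu,1/\epsilon$ and independent of $s$ and of the hidden data, such that

$$\|\nabla F_i(x)\|\le3\|x\|+R_1,\qquad|F_i(0)|\le R_1^2.$$

Take a smooth radial function $\zeta$ with values in $[0,1]$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$, with gradient and Hessian norms at most $C$. Put

$$\tilde F_i(x)=\zeta(x/R_1)F_i(x)+C'\max\{\|x\|-R,0\}^2.$$

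In the Hessian of the first term, the parts involving derivatives of $\zeta$ have norm at most $C$ and vanish for $\|x\|<R_1$. The second term is convex, with Hessian at most $2C'I$ everywhere and at least $C'I$ for $\|x\|\ge2R$. For a suitable absolute constant $C'$, each $\tilde F_i$ is therefore convex and has Hessian at least $I$ for $\|x\|\ge2R$.

Convolve $\tilde F_i$ with a fixed smooth symmetric probability density supported in the ball of radius $\rho=\eta/(8\sqrt K)$. The result $\hat F_i$ is infinitely differentiable, and global Hessian bounds are preserved.

For $r\le m$, let the data set consist of $\lfloor m/r\rfloor$ copies of each $\hat F_i$, completed by zero blocks. Then $f$ equals the average $\hat F$ of the $\hat F_i$ times a factor in $[1/2,1]$. Let $\Pi_0$ and $\Pi_1$ be the diagonal projections on the key coordinates and the cell coordinates. Lemma 3.1 and (14) give absolute constants $c_1\le1\le C_1$ such that, everywhere,

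$$0\preceq\nabla^2f_i\preceq C_1(\Pi_0+NK\Pi_1),\qquad\nabla^2f\succeq c_1(\mu\Pi_0+\Pi_1). \tag{25}$$

*Step 2: an $\epsilon$-solution must reach the later stages.* For $\|x\|\le R$, each stage satisfies

$$\Big|\Phi_i-\frac N2\sum_ld_{il}^2\Big|\le C\sqrt KR.$$

The lower estimate follows from $H(E)\ge E-2\lambda$. The upper estimate follows by taking $w=Y$ and using $H(E)\le E$.

On the same ball, $|\Psi(x+u)-\Psi(x)|\le CTR$. Moreover, $0\le\hat F_i-\tilde F_i\le CNK\rho^2\le C$ everywhere. By the choice of $J$, and since $\Delta_0\ge J^2$,

$$|F-G|\le\epsilon\Delta_0\quad\text{and}\quad|\hat F-G|\le\epsilon\Delta_0\qquad\text{for }\|x\|\le R. \tag{26}$$

We also have $T\le\epsilon J^2\le\epsilon\Delta_0$.

The functions $F$ and $G$ are $\mu$-strongly convex. Since $\Phi_i\ge0=\Phi_i(0)$, we have $\|\nabla F(0)\|\le2J$ and $\|\nabla G(0)\|\le2J+\sqrt{2T}$. Thus $\|\bar x\|\le R$, and $F\ge F(0)$ on the sphere of radius $R$. By convexity of the average of the $\tilde F_i$,

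$$\hat F(x)\ge F(0)\qquad\text{for }\|x\|\ge R. \tag{27}$$

Lemma 3.2, (26), and (27) now give $\hat F(0)-\min\hat F\le3\Delta_0$. Suppose that

$$\|x\|>R\qquad\text{or}\qquad|Y_t(x)|\le1/2\ \text{ for all }t>S. \tag{28}$$

Apply the second assertion of Lemma 3.2 at $0$ if $\|x\|>R$, and at $x$ otherwise. With (24), (26), and (27), it yields $\hat F(x)-\hat F(\bar x)\ge8\epsilon\Delta_0$. So no point satisfying (28) is an $\epsilon$-solution.

*Step 3: the later stages are not reached.* Choose the signs and partitions uniformly and independently. Fix the seed of a method that makes fewer than $S\lfloor K/64\rfloor$ queries. We simulate the method, starting from the state in which only the signs of stage 1 are known.

At a query to a copy of $\hat F_i$, we enlarge the state as in Lemma 3.3. We answer using the function of that lemma in place of $F_i$, modified and convolved as in Step 1. If $\lfloor K/64\rfloor$ cells are then known, we disclose the rest of the partition and the signs of the next stage, which becomes current. Queries to zero blocks disclose nothing. The current stage never exceeds $S$.

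In the simulation, each query point $x$, and also the output, is a function of the data disclosed so far. Given these data, the remaining signs and partitions are uniform. For a later stage, the random signs make the second moments of $Y_{t'}(x)$ and $y_{t'k}(x)$ at most $K\|x\|^2/s$.

For the current stage, $Y_t(x)$ and each unknown $y_{tk}(x)$ equal $\sqrt{Ks}$ times the mean of $\xi_jx_j$ over a uniformly random subset of $\mathcal U$ of size at least $s$. They have the same expectation. Since $|\mathcal U|\ge Ks$, each has variance at most $\|x\|^2/s$.

Call a point *exceptional* if its norm is at most $2R_1+1$ and it violates (23) with $\eta/2$ in place of $\eta$. By Chebyshev's inequality and a union bound, the probability that some query or the output is exceptional is at most

$$CT^2K^3R_1^2/(s\eta^2).$$

This is below $1/2$ for some $s$ polynomial in $K,1/\mu,1/\epsilon$.

Suppose that no exceptional point occurs. At a query of norm greater than $2R_1+1$, the simulated answer is correct because the factor $\zeta$ vanishes nearby. At any other query, every point within distance $2\rho$ is balanced, so the answer is correct by Lemma 3.3. By induction, the simulated and true runs coincide. The output satisfies (28) and is therefore not an $\epsilon$-solution. Averaging over the seed, we find one choice of hidden data for which the method fails with probability at least $1/2$.

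*Step 4: the parameters.* Put $a=C_1/c_1$ and $\chi_0=4096a$, and choose

$$\mu=\frac a\chi,\qquad r=\min\Big\{m,\Big\lfloor\frac\kappa{4096a}\Big\rfloor\Big\},\qquad N=\Big\lfloor\sqrt{\frac\kappa{ar}}\Big\rfloor.$$

Then $\mu\le1/100$, $N\ge64$, and $aNK\le\kappa$. By (25), conditions (2) and (3) hold with

$$D=c_1\kappa(\mu\Pi_0+\Pi_1),\qquad P=c_1\kappa\mu I.$$

Dividing the blocks by $c_1\kappa\mu$ makes $P=I$. The dimension $2KsT$ is polynomial in $\kappa/\epsilon$. Finally, $K=rN\ge c\sqrt{\kappa\min\{m,\kappa\}}$, so (24) gives

$$S\lfloor K/64\rfloor\ge c\sqrt{\chi\kappa\min\{m,\kappa\}}\,\log(1/\epsilon).\qquad\square$$

## 4. Implementation and consequences

The random positions in step (ii) and at the end of a round can be drawn in advance. The method of section 2 then stores only $P$ and a fixed number of vectors. If $P$ is diagonal, its overhead is $O(n)$ per block gradient. The two propositions have the following consequences.

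(1) *Problems with an unknown diagonal scaling.* One pass that evaluates the Hessian diagonals at $x^0$ supplies the matrix (4). By Proposition 2.1 and Markov's inequality, an $\epsilon$-solution is then found with probability at least $3/4$ using
$$O\Big(\big(m+\kappa\sqrt{\min\{m,\kappa\}}\big)\log(1/\epsilon)\Big)$$
queries. Proposition 3.1 with $\chi=\kappa$ shows that this is optimal in high dimension for large $\kappa$, small $\epsilon$, and $m\le\kappa^{3/2}$. In this range, no rule for revising the scaling improves the worst case by more than a constant factor over computing the Hessian diagonal once.

(2) *Invariant methods.* Consider a method that is not given $P$. Call it scale invariant if, for every positive diagonal $A$, replacing $f_i(x)$ by $f_i(Ax)$ and $x^0$ by $A^{-1}x^0$ transforms the distribution of its output by $A^{-1}$. Apply Proposition 3.1 with $\chi=\kappa$, and take $A=D^{-1/2}$. The same lower bound then holds for this method on the ordinary class
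$$0\preceq\nabla^2f_i\preceq I,\qquad\nabla^2f\succeq I/\kappa.$$
This covers every affine invariant incremental Newton method based on local queries. For $m=\kappa$, such methods need $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes in high dimension, whereas the method of [JoZ13] needs $O(\log(1/\epsilon))$. The upper bound in item (1) is itself attained by an invariant method. The method of section 2 is scale invariant with the choice (4), and affine invariant with $P=\nabla^2f(x^0)$.

(3) *Problems with large data sets.* With a known scaling, a bounded number of passes gives a fixed small accuracy once $m$ is of order $\kappa$. With a scaling known to within a factor $\chi\in[\chi_0,\kappa]$, the worst-case threshold in high dimension is of order exactly $\kappa\sqrt\chi$.

The results have some limits. For $m>\kappa\sqrt\chi$, the factor $\log(1/\epsilon)$ multiplies $m$ in the upper bound but not in the lower bound. The hard problems are nonquadratic, as they must be for our oracle, since $m$ queries determine a quadratic problem completely. Nonconvex blocks are not covered. Finally, the constants in section 2 were chosen to shorten the proof, and the method has not been tested numerically.
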